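# Optimal relative entropy risk of Gaussian mixtures from unconstrained families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian mixtures are often fitted to data that do not come from a Gaussian mixture. In that setting, Brinda, Klusowski and Barron bounded the Bhattacharyya risk of a penalized Gaussian radial basis mixture (GRBM) by the relative entropy approximation error plus a remainder of order $(\log n)^2/\sqrt n$. We prove that, for every subgaussian distribution in fixed dimension $d$, the relative entropy risk is at most the same approximation error plus a remainder of order $(\log n)^d/n$. This remainder is minimax optimal. It is attained by the nonparametric maximum likelihood estimator and by equal-weighted GRBMs, fitted exactly or greedily, with a lighter penalty. With the original penalty, no rate faster than $1/\sqrt n$ is possible.

The bound follows from an inequality between relative entropy and redundancy that holds for all mixing distributions at once and requires only a finite second moment of the data. For $d\ge2$ it also gives the optimal dependence on the component scale and the optimal rate under stretched exponential tails.

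## 1 Introduction

Li and Barron [1999] showed that a greedily built $k$-component mixture comes within order $1/k$ of the best mixture in relative entropy. From this they derived risk bounds that do not require the model to be correct; see also Li [1999] and Rakhlin et al. [2005]. These results assume bounded density ratios, which Gaussian families lack. Brinda et al. removed that assumption for $\Phi=\{N(\mu,\sigma^2I_d):\mu\in\mathbb R^d\}$. Their Theorem 3.1 concerns the equal-weighted mixture, or GRBM, whose number of components $k$ is chosen with penalty $3dk\log 4nk$. For subgaussian $P$ it gives

$$\mathbb E D_B(P,P_{\hat\theta})\le D(P\|\mathcal C(\Phi))+C_{P,\Phi}\frac{(1+\log n)^2}{\sqrt n}.\tag{1}$$

Here $\mathcal C(\Phi)$ is the set of all mixtures over $\Phi$, $D$ is relative entropy, and $D_B\le D$ is Bhattacharyya divergence. The factor $C_{P,\Phi}$ includes a complexity constant of the best approximating mixtures.

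Faster rates are known when $P$ is itself a mixture. For subgaussian mixing distributions, Zhang [2009] and Saha and Guntuboyina [2020] bounded the squared Hellinger risk of the nonparametric maximum likelihood estimator (NPMLE) by order $(\log n)^{d+1}/n$. Hundrieser and Manole [2026] for $d=1$, and Wang and Li [2026] for all $d$, reduced this to $(\log n)^d/n$, matching the lower bound of Kim and Guntuboyina [2022]. In relative entropy, Ghosh et al. [2026] obtained $(\log n)^{d+2}/n$ with high probability for compactly supported mixing distributions. For misspecified convex models, Patilea [2001] gave general rates in divergences of Hellinger type.

We show that $(\log n)^d/n$ is the right remainder in relative entropy, whether or not $P$ is a mixture. As in the minimum description length method of Barron and Cover [1991], we bound risk by redundancy. The redundancy is measured against the best mixture density $p_*$ instead of the true density. We prove that

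$$\mathbb E_{X\sim P}\log\frac{p_*(X)}{q(X)}\le\frac{1+\delta}{n}\sum_{i=1}^n\log\frac{p_*(X_i)}{q(X_i)}+Z$$

for every mixture density $q$, where $Z$ is small and does not depend on $q$. No penalty appears, so the inequality applies to any estimator with a large likelihood.

Section 2 states this inequality and bounds the quantities in it. Section 3 gives the improvement of (1) and the lower bounds. Section 4 discusses limitations. All proofs are collected after the discussion.

## 2 Excess redundancy of mixtures

For a probability measure $Q$ on $\mathbb R^d$, let $\bar\Phi_Q$ be the $Q$ mixture over $\Phi$ and $\bar\phi_Q$ its density. Throughout, $P$ has a finite second moment, $n\ge3$, and $X_1,\dots,X_n$ are iid from $P$ with empirical distribution $P_n$. We write $Pf$ for $\int f\,dP$. Estimators are assumed measurable.

Some $Q_*$ maximizes $P\log\bar\phi_Q$ (Lemma 4.1). Define the *excess loss* and the *excess redundancy rate* by

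$$\mathcal E(Q):=P\log\frac{\bar\phi_{Q_*}}{\bar\phi_Q},\qquad \mathcal E_n(Q):=P_n\log\frac{\bar\phi_{Q_*}}{\bar\phi_Q}.$$

Then $D(P\|\bar\Phi_Q)=D(P\|\mathcal C(\Phi))+\mathcal E(Q)$. Our upper bounds are proved for $\mathcal E$, so they remain meaningful when $D(P\|\mathcal C(\Phi))=\infty$.

The complexity of $P$ is measured by how many cubes a sample occupies. Fix any $a\in\mathbb R^d$. For $j\ge0$, put $r_j:=3^j\sigma\sqrt{\log n}$. Let $\mathcal G_j$ be the partition of $\mathbb R^d$ into the cubes $a+r_j(v+[-\frac12,\frac12)^d)$, $v\in\mathbb Z^d$, and call the cube with $v=0$ *central*. Define

$$N_j:=\sum_{K\in\mathcal G_j\text{ not central}}\min\{1,nP(K)\},$$

$$A_n:=(\log n)^d(1+N_0),\qquad B_n:=(\log n)\Big(1+\sum_{j\ge0}9^jN_j\Big).$$

The term $A_n$ counts effective parameters. The term $B_n$ accounts for distant regions that the sample may miss.

**Theorem 2.1.** *Let $0<\delta\le1$. There is a random variable $Z\ge0$ such that*

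$$\mathcal E(Q)\le(1+\delta)\,\mathcal E_n(Q)+Z\quad\text{for all }Q,\qquad\text{and}\qquad \mathbb EZ\le C\,\frac{A_n+B_n}{n}.$$

*Furthermore, for all $t\ge1$ and $\rho>0$,*

$$\mathbb P\Big(Z>C\,\frac{A_n+t(B_n+\rho^2/\sigma^2)}{n}\Big)\le e^{-t}+nP(\|X-a\|_\infty\ge\rho).$$

*The constant $C$ depends only on $d$ and $\delta$.*

Define the *likelihood shortfall*

$$\Delta(Q):=\sup_{Q'}\sum_i\log\frac{\bar\phi_{Q'}(X_i)}{\bar\phi_Q(X_i)}.$$

Since $\mathcal E_n\le\Delta/n$, taking $\delta=1$ gives a risk bound for arbitrary estimators.

**Corollary 2.2.** *Every estimator $\hat Q$ satisfies*

$$\mathbb ED(P\|\bar\Phi_{\hat Q})\le D(P\|\mathcal C(\Phi))+\frac{2\,\mathbb E\Delta(\hat Q)+C_d(A_n+B_n)}{n}.$$

We apply this to three estimators, all with unconstrained means.

1. An NPMLE, that is, any $\hat Q$ with $\Delta(\hat Q)=0$.
2. The equal-weighted GRBM that maximizes log-likelihood minus $\log k$. The $k$-component fits may be exact maximizers or greedy ones. The $k$th greedy step gives weight $1/k$ to a new component and chooses its mean to maximize the likelihood.
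3. The finite mixture with free weights that maximizes log-likelihood minus $k$.

**Theorem 2.3.** *Each of the three estimators has $\mathbb E\Delta(\hat Q)\le C_d(A_n+B_n)$. Consequently $\mathbb E\,\mathcal E(\hat Q)\le C_d(A_n+B_n)/n$.*

It remains to bound $A_n$ and $B_n$. Our main tail condition is that, for some $\tau\ge\sigma$ and $0<\beta\le2$,

$$P(\|X-a\|_\infty\ge r)\le3d\,e^{-(r/\tau)^\beta}\quad\text{for all }r\ge0.\tag{2}$$

Every subgaussian distribution satisfies (2) with $\beta=2$.[^1] We write $s:=\tau/\sigma$.

[^1]: The hypothesis printed with (1) is $\mathbb Ee^{t\|X-\mathbb EX\|}\le e^{\sigma_P^2t^2/2}$ for all $t\ge0$. Letting $t\downarrow0$ shows that a nonconstant $X$ needs an extra factor on the right, such as 2. With that factor, (2) holds with $\beta=2$ and $\tau=\max\{\sigma,\sqrt2\sigma_P\}$.

**Theorem 2.4.**

*(a) For every $P$ with a finite second moment, $(A_n+B_n)/n\to0$.*

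*(b) If (2) holds and $s\le n$, then*

$$A_n+B_n\le C_{d,\beta}\big[s^d(\log n)^{d/\beta+d/2}+s^2(\log n)^{2/\beta}\big].$$

*When $\beta=2$, also $B_n\le C_d\,s^{d+2}\log n$.*

*(c) If $P(\|X-a\|_\infty\ge r)\le(\tau/r)^p$ for some $p>2$ and all $r>0$, then*

$$A_n+B_n\le C_{d,p,s}\big[n^{d/(p+d)}(\log n)^d+n^{2/p}\big].$$

In particular, the excess risk of all three estimators tends to zero under a second moment alone.

## 3 Relative entropy risk of Gaussian radial basis mixtures

The results of Section 2 combine to give our main theorem. The estimators do not use $a$, $\tau$ or $\beta$.

**Theorem 3.1.** *Let $P$ be any distribution satisfying (2) with $s\le n$, and let $\hat Q$ be any of the three estimators. Then*

$$\mathbb ED(P\|\bar\Phi_{\hat Q})\le D(P\|\mathcal C(\Phi))+C_{d,\beta}\,\frac{s^d(\log n)^{d/\beta+d/2}+s^2(\log n)^{2/\beta}}{n}.\tag{3}$$

*In the subgaussian case $\beta=2$, this gives*

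$$\mathbb ED(P\|\bar\Phi_{\hat Q})\le D(P\|\mathcal C(\Phi))+C_{d,s}\,\frac{(\log n)^d}{n}.$$

*In that case, for each $t\ge1$, with probability at least $1-2e^{-t}$, every $Q$ satisfies*

$$D(P\|\bar\Phi_Q)\le D(P\|\mathcal C(\Phi))+2\,\mathcal E_n(Q)+C_{d,s}\,\frac{(\log n)^d+t(t+\log n)}{n}.$$

*Finally, suppose $P$ is subgaussian and $D(X\|X+x)\le C_P\|x\|^\alpha$ for some $\alpha>0$ and all $x$. Put $d':=\max\{d,2\}$ and take $\sigma\asymp((\log n)^d/n)^{1/(\alpha+d')}$. Then*

$$\mathbb ED(P\|\bar\Phi_{\hat Q})=O\Big(\big((\log n)^d/n\big)^{\alpha/(\alpha+d')}\Big).$$

Compared with (1), the loss is stronger, the rate is faster, and the constant depends on $P$ only through its tails. Under the last assumption, Brinda et al. take $\sigma\asymp(\log n)^{-1/8}$ and obtain a logarithmic rate, whereas the rate here is polynomial.

The next theorem shows that (3) is sharp and that the penalty had to be changed. Part (a) extends the subgaussian lower bound of Kim and Guntuboyina [2022] to varying $s$ and $\beta$.

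**Theorem 3.2.** *Let $\mathcal P$ be the set of $P\in\mathcal C(\Phi)$ that satisfy (2). There are $c>0$ and $n_0$, depending only on $d$ and $\beta$, such that the following hold for $n\ge n_0$ and $16\le s\le n^{1/(7d)}$.*

*(a) Every density estimator has $\sup_{\mathcal P}\mathbb ED_B(P,\hat P)\ge c\,s^d(\log n)^{d/\beta+d/2}/n$.*

*(b) Every $\hat Q$ supported on the convex hull of the data has $\sup_{\mathcal P}\mathbb ED(P\|\bar\Phi_{\hat Q})\ge c\,s^2(\log n)^{2/\beta}/n$.*

*(c) The equal-weighted GRBM with penalty $3dk\log4nk$, exact or greedy, has $\sup_{\mathcal P}\mathbb ED_B(P,P_{\hat\theta})\ge c/\sqrt n$.*

Our three estimators are supported on the convex hull of the data. In this range of $s$, the remainder in (3) is therefore the exact order of their worst-case excess risk. It is the minimax order whenever $d\ge2$, and also when $d=1$, $\beta=2$ and $s$ is fixed.

## 4 Discussion

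Theorem 2.1 separates estimation from optimization. Any procedure with expected shortfall of order $A_n+B_n$ attains the bound, and it may use any number of components. Estimator 2 may need polynomially many. For subgaussian data with $s$ fixed, the proof of Theorem 2.3 shows that estimator 3 uses $O((\log n)^d)$ on average.

These are results for fixed dimension. Our constants grow faster than exponentially in $d$, so (1) can still be the better bound when $d$ is large and its complexity constant is small. We do not claim that Theorem 2.4(c) is sharp. For $d=1$ with $\beta<2$ or growing $s$, we have determined the risk of the three estimators but not the minimax risk.

## Proofs

By translating and scaling, take $a=0$ and $\sigma=1$. Write $L:=\log n$ and

$$f_\mu(x):=e^{-\|x-\mu\|^2/2},\qquad f_Q:=\int f_\mu\,dQ(\mu),\qquad \ell_Q:=-\log f_Q\ge0.$$

Abbreviate $f_{Q_*},\ell_{Q_*}$ to $f_*,\ell_*$. Fix $\epsilon:=\delta/(400(1+\delta))$. Until Theorem 2.1 is proved, $C$ denotes constants depending only on $d$ and $\epsilon$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm, with $q\ge1$.

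We use the convex function $\Psi(y):=e^{-y}-1+y$, which satisfies

$$\Psi(y)\ge e^{-1}\min\{y^2,|y|\}.\tag{4}$$

If $S$ is binomial with parameters $n$ and $p$, then $e^{-\epsilon}\le1-\epsilon+\epsilon^2/2$ gives

$$\mathbb E\exp\{\epsilon[(1-\epsilon)np-S]\}\le e^{-\epsilon^2np/2}.\tag{5}$$

The first three lemmas are known tools, proved here in the forms we need. The first is the optimality condition for a convex model, as in Li [1999] and Patilea [2001].

**Lemma 4.1.** *A minimizer $Q_*$ of $P\ell_Q$ exists. Every $Q$ satisfies $P(f_Q/f_*)\le1$, and hence $P\Psi(\ell_Q-\ell_*)\le\mathcal E(Q)$.*

*Proof.* Each $\ell_Q$ grows at most quadratically, so it is integrable. A minimizing sequence has a subsequence converging vaguely to a subprobability measure $Q_*$, and the functions $f_Q$ converge pointwise along it. By Fatou's lemma, $P\ell_{Q_*}$ is at most the infimum. Thus $Q_*\ne0$. Its mass is one, because otherwise normalizing it would beat the infimum.

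Let $u=f_Q/f_*$. Optimality gives $P[t^{-1}\log(1+t(u-1))]\le0$ for $0<t\le1/2$. The integrand is at least $-2\log2$ and increases to $u-1$ as $t\downarrow0$. Monotone convergence gives $Pu\le1$. □

Part (a) of the next lemma follows from the gradient inequality of Jiang and Zhang [2009]. Part (b) is the local polynomial approximation behind the entropy bounds of Ghosal and van der Vaart [2001] and Zhang [2009].

**Lemma 4.2.** *Let $\Lambda\ge1$ and let $Q$ be arbitrary.*

*(a) The function $\ell_Q\wedge\Lambda$ is $\sqrt{2\Lambda}$-Lipschitz.*

*(b) The Taylor polynomial of $f_Q$ at $x_0$ of degree $\lceil e^2\Lambda\rceil-1$ is within $e^{-3\Lambda}$ of $f_Q$ on $\{\|x-x_0\|^2\le\Lambda\}$.*

*Proof.* Let $\mathbb E_x$ denote expectation under $f_\mu(x)\,dQ(\mu)/f_Q(x)$. Then $\nabla\ell_Q(x)=\mathbb E_x(x-\mu)$. By Jensen's inequality,

$$e^{\|\nabla\ell_Q(x)\|^2/2}\le\mathbb E_xe^{\|x-\mu\|^2/2}=e^{\ell_Q(x)}.$$

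So $\|\nabla\ell_Q\|\le\sqrt{2\ell_Q}$, which gives (a).

For (b), write $e^{-\|y\|^2/2}=\mathbb Ee^{i\langle\xi,y\rangle}$ with $\xi$ standard normal. The $k$th derivative of $f_Q$ in a unit direction is then bounded by $\mathbb E|\xi_1|^k\le\sqrt{k!}$. With $k=\lceil e^2\Lambda\rceil$, the Taylor remainder is at most $(\Lambda^k/k!)^{1/2}\le(e\Lambda/k)^{k/2}\le e^{-3\Lambda}$. □

The third lemma is a standard localization bound; compare Bartlett et al. [2005].

**Lemma 4.3.** *Let $\mathcal W$ be a linear space of bounded measurable functions with dimension at most $k$. Let $F(x,y)$ be measurable and $e^2$-Lipschitz in $y$, with $F(x,0)=0$ and $|F|\le2$. For $z\ge1$, with probability at least $1-e^{-z}$,*

$$(P-P_n)F(\cdot,w(\cdot))\le\epsilon Pw^2+C(k+z)/n\quad\text{for all }w\in\mathcal W.$$

*Proof.* Let $S_u$ be the supremum of the left side over $Pw^2\le u$. Symmetrization, contraction, and Cauchy–Schwarz in an $L^2(P)$-orthonormal basis give $\mathbb ES_u\le2e^2\sqrt{uk/n}$. The functions are bounded by 2 and have variance at most $e^4u$. The inequality of Bousquet [2002] therefore gives

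$$S_u\le2\,\mathbb ES_u+e^2\sqrt{2uy/n}+Cy/n$$

with probability at least $1-e^{-y}$.

Apply this with $u_j=2^j(k+z)/n$ and $y_j=z+j+1$ for $j\ge0$. With probability at least $1-e^{-z}$, every $j$ satisfies $S_{u_j}\le C2^{j/2}(j+2)(k+z)/n$. Given $w$, take the least $j$ with $Pw^2\le u_j$. If $j=0$ we are done. Otherwise $Pw^2>u_j/2$, and the claim follows because $C2^{j/2}(j+2)-\epsilon2^{j-1}$ is bounded above in $j$. □

Now divide a cube $K$ into $M^d$ congruent cells. Let $\mathcal M$ be the set of functions that vanish outside $K$, equal an integer in $[-M,M]$ on each cell, and differ by at most 2 between cells that share a face. Listing the values along a spanning tree of the cells gives

$$|\mathcal M|\le(2M+1)5^{M^d}.\tag{6}$$

The next lemma is what allows us to work in relative entropy without losing a logarithm. A union bound over $\mathcal M$ would give $M^{d+1}$ in place of $M^d$.

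**Lemma 4.4.** *For $z>0$, with probability at least $1-e^{-z}$, every nonnegative $m\in\mathcal M$ satisfies*

$$(1-\epsilon)Pm-P_nm\le C(M^d+Mz)/n.$$

*Proof.* Group the cells into $M^{d-1}$ rows parallel to the first axis. For one row $c_1,\dots,c_M$, put

$$\zeta_i:=n[(1-\epsilon)P(c_i)-P_n(c_i)],\qquad W_j:=\max\Big\{0,\ \max_{j\le k\le M}\sum_{i=j}^k\zeta_i\Big\}.$$

Let $m_j$ be the value of $m$ on $c_j$, and set $m_0=0$. For $y\ge0$, the set $\{j:m_j>y\}$ is a union of maximal runs. Each run starts at a $j$ with $m_{j-1}\le y<m_j$. Hence

$$\sum_jm_j\zeta_j=\int_0^\infty\sum_{j:m_j>y}\zeta_j\,dy\le\sum_j(m_j-m_{j-1})_+W_j\le4M\,\overline W,\tag{7}$$

where $\overline W:=\frac12W_1+\frac1{2M}\sum_jW_j$ does not depend on $m$.

Fix $j$. The counts in the nested sets $c_j\cup\dots\cup c_k$ are jointly distributed as $G(p_k)$, where $p_k$ is the probability of the set and $G(p)$ counts how many of $n$ iid uniform variables on $[0,1]$ lie in $[0,p]$. Rounding $np_k$ down shows that $W_j$ is stochastically at most $1+\max_{0\le i\le n}[(1-\epsilon)i-G(i/n)]$. By (5),

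$$\mathbb Ee^{\epsilon W_j}\le e^\epsilon\sum_{i\ge0}e^{-\epsilon^2i/2}\le C.$$

Convexity gives $\mathbb Ee^{\epsilon\overline W}\le C$.

Multinomial counts are negatively associated [Joag-Dev and Proschan, 1983]. In particular, for nonnegative nonincreasing functions of disjoint sets of counts, the expected product is at most the product of the expectations. Each row's $e^{\epsilon\overline W}$ is such a function, so

$$\mathbb E\exp\Big\{\epsilon\sum_{\text{rows}}\overline W\Big\}\le C^{M^{d-1}}.$$

Apply Markov's inequality and sum (7) over the rows. □

We next set up the decomposition for Theorem 2.1. Put $\Lambda_j:=18d\,r_j^2/\epsilon^2$, so that $\Lambda_j=9^j\Lambda_0$ and $\Lambda_0$ is a constant multiple of $L$. By Lemma 4.2(a), for every $Q$,

$$\ell_Q\wedge\Lambda_{j+1}\ \text{ oscillates by at most }\sqrt{18\Lambda_j}\,\sqrt d\,r_j=\epsilon\Lambda_j\text{ on each cube of }\mathcal G_j.\tag{8}$$

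Call a cube *light* if $P(K)\le1/n$, and *heavy* otherwise. Let $E_j$ be the union of the light cubes of $\mathcal G_j$. The following lemma takes the place of any assumption on the best mixture.

**Lemma 4.5.** *For every $j\ge0$, $\{\ell_*>\Lambda_j\}\subseteq E_j$.*

*Proof.* If $K\in\mathcal G_j$ meets $\{\ell_*>\Lambda_j\}$, then (8) gives $\ell_*\ge\Lambda_j/2$ throughout $K$. Let $\mu$ be the center of $K$. By Lemma 4.1,

$$1\ge P(f_\mu/f_*)\ge P(K)\exp\{\Lambda_j/2-dr_j^2/8\}\ge nP(K).\qquad\square$$

For a given $Q$, write $\ell=\ell_Q$ and

$$g:=\ell-\ell_*=b+\sum_{j\ge1}h_j,\qquad b:=\ell\wedge\Lambda_1-\ell_*,\qquad h_j:=\ell\wedge\Lambda_{j+1}-\ell\wedge\Lambda_j.$$

We first treat $b$ on a heavy cube. The idea of recording a Lipschitz log-density on a grid of $O(L^d)$ points and combining the record with polynomial approximation appears in Wang and Li [2026], who credit a univariate version to Hundrieser and Manole [2026]. They use it to build Hellinger brackets.

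**Lemma 4.6.** *For a heavy cube $K\in\mathcal G_0$, define*

$$Z_K:=\sup_Q\big[(P-P_n)(b1_K)-301\,\epsilon\,P(\Psi(g)1_K)\big].$$

*Then $Z_K\ge0$ and $\|Z_K\|_q\le C(L^d+qL)/n$.*

*Proof.* Taking $Q=Q_*$ gives $Z_K\ge0$. The supremum is measurable because it can be restricted to a countable weakly dense set of $Q$. Pointwise statements below refer to $K$, and functions are extended by zero outside $K$.

By Lemma 4.5, $\ell_*\le\Lambda_0$ on the closure of $K$. There $b$ lies between $0$ and $g$, satisfies $|b|\le\Lambda_1$, and is $2\sqrt{2\Lambda_1}$-Lipschitz. Take $M=\lceil\Lambda_1\rceil$. Then $b$ oscillates by at most $\sqrt{8dL/\Lambda_1}\le1$ on each closed cell.

Define $m$ on each cell by taking the value of $b$ nearest zero on the closed cell and rounding it toward zero. On that closed cell,

$$m\text{ lies between }0\text{ and }b,\qquad|b-m|\le2.\tag{9}$$

Applying (9) at a common point of two neighboring cells shows that $m\in\mathcal M$. By (6), $\log|\mathcal M|\le CL^d$. Fix $z\ge1$. We bound the three terms of $b=(b-m)-m_-+m_+$, each uniformly in $Q$ with probability at least $1-e^{-z}$.

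*The term $b-m$.* For each $m\in\mathcal M$, define

$$\gamma_m(x):=\min\{2,(\Lambda_1-\ell_*(x)-m(x))_+\},\qquad F_m(x,y):=-\log\big[((1+y)\vee e^{-\gamma_m(x)})\wedge e^2\big].$$

This $F_m$ satisfies the conditions of Lemma 4.3.

For the $m$ attached to $Q$, put $w_0:=e^{m-g}-1=e^mf_Q/f_*-1$. We have $m\le b_+\le\Lambda_1-\ell_*$ and $g-m\ge b-m\ge-2$. Together with (9), this gives

$$b-m=\min\{g-m,\gamma_m\}=F_m(\cdot,w_0).$$

Since $m-g\le2$ and $|m-g|\le|g|$, we also have $|w_0|\le e^2\min\{|g|,1\}$. Thus $w_0^2\le e^5\Psi(g)$ by (4).

Let $v$ be the polynomial of Lemma 4.2(b), with $\Lambda=\Lambda_1$ and $x_0$ the center of $K$. Put $w:=e^mv/f_*-1$. Then

$$|w-w_0|\le e^{\Lambda_1+\Lambda_0-3\Lambda_1}\le1/n.$$

For fixed $m$, the function $w$ lies in a fixed linear space of dimension at most $CL^d$. Apply Lemma 4.3 for every $m\in\mathcal M$, with $z+\log|\mathcal M|$ in place of $z$. Since $w^2\le2w_0^2+2/n^2$ and $F_m$ is Lipschitz, a union bound gives

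$$(P-P_n)(b-m)\le2e^5\epsilon\,P(\Psi(g)1_K)+C(L^d+z)/n.$$

*The term $-m_-$.* Comparing power series shows $\Psi(-\epsilon y)\le\epsilon^2\Psi(-y)$ for $y\ge0$. So for fixed $m$,

$$\mathbb Ee^{\epsilon n(P_n-P)m_-}\le e^{nP\Psi(-\epsilon m_-)}\le e^{n\epsilon^2P\Psi(-m_-)}.$$

Use Markov's inequality and a union bound over $\mathcal M$. The $m$ attached to $Q$ has $\Psi(-m_-)\le\Psi(g)$, so

$$(P_n-P)m_-\le\epsilon P(\Psi(g)1_K)+C(L^d+z)/n.$$

*The term $m_+$.* Where $m_+>0$ we have $g\ge m_+\ge1$, so $m_+\le e\Psi(g)$ by (4). Since $m_+\in\mathcal M$, Lemma 4.4 gives

$$(P-P_n)m_+\le e\,\epsilon P(\Psi(g)1_K)+C(L^d+Lz)/n.$$

As $2e^5+1+e\le301$, we conclude that $\mathbb P(Z_K>C(L^d+Lz)/n)\le3e^{-z}$ for all $z\ge1$. The moment bound follows. □

The remaining terms depend only on counts in cubes. Define

$$Y_K:=\big((1-\epsilon)P(K)-P_n(K)\big)_+,\qquad U_j:=(P+P_n)(E_j)+\sum_{K\in\mathcal G_j}Y_K.$$

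Let $\Omega_j$ be the event that all the data lie in the central cube of $\mathcal G_j$.

**Lemma 4.7.** *For all $j\ge0$ and $q\ge1$,*

$$\mathbb EU_j\le\frac{CN_j}{n},\qquad\|U_j\|_q\le\frac{Cq(1+N_j)}{n},\qquad\|U_j1_{\Omega_j}\|_q\le\frac{CqN_j}{n}.$$

*Proof.* By (5), $\mathbb P(nY_K>y)\le e^{-\epsilon y}$. Also $Y_K\le P(K)$. Hence $\|nY_K\|_q\le Cq\min\{1,nP(K)\}$. The binomial count $nP_n(E_j)$ has mean at most $1+N_j$, so its $L^q$ norm is at most $C(1+N_j+q)$. This proves the second bound, and all three bounds when $N_j\ge1$.

If $N_j<1$, the central cube $K_0$ is the only heavy one, and $P(E_j)=N_j/n$. Moreover $Y_{K_0}\le P_n(E_j)$ and $\sum_{K\ne K_0}Y_K\le P(E_j)$. Thus $U_j\le2(P+P_n)(E_j)$, which gives the first and third bounds. □

*Proof of **Theorem 2.1**.* Put $\psi:=\sum_{j\ge0}\Lambda_{j+1}1_{E_j}$. Lemma 4.5 implies

$$\ell_*1\{\ell_*>\Lambda_0\}\le\psi.\tag{10}$$

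On $E_0$ we therefore have $|b|\le\max\{\Lambda_1,\ell_*\}\le\psi$. Summing over the heavy cubes of $\mathcal G_0$ gives

$$(P-P_n)b\le301\,\epsilon P\Psi(g)+\sum_{K\text{ heavy}}Z_K+(P+P_n)\psi.\tag{11}$$

For $j\ge1$, let $\underline h_j$ equal the infimum of $h_j$ on each cube of $\mathcal G_j$. By (8),

$$0\le\underline h_j\le h_j\le\underline h_j+\epsilon\Lambda_j1\{\ell>\Lambda_j\},\qquad h_j\le8\Lambda_j1\{\ell>\Lambda_j\}.$$

It follows that

$$\begin{aligned}(P-P_n)h_j&\le(1-\epsilon)P\underline h_j-P_n\underline h_j+9\epsilon\Lambda_jP(\ell>\Lambda_j)\\&\le8\Lambda_j\sum_{K\in\mathcal G_j}Y_K+9\epsilon\Lambda_jP(\ell>\Lambda_j).\end{aligned}\tag{12}$$

A geometric sum gives $9\sum_{j\ge1}\Lambda_j1\{\ell>\Lambda_j\}\le11\,\ell\,1\{\ell>\Lambda_1\}$. Where $\ell>\Lambda_1$, either $g\ge\ell/2\ge1$ or $\ell_*>\ell/2>\Lambda_0$. By (4) and (10),

$$\ell\,1\{\ell>\Lambda_1\}\le6\Psi(g)+2\psi.$$

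Add (11) to the sum of (12) over $j\ge1$. Since $22\epsilon\le1$, the result is

$$\mathcal E(Q)-\mathcal E_n(Q)\le400\,\epsilon P\Psi(g)+Z',\qquad Z':=\sum_{K\in\mathcal G_0\text{ heavy}}Z_K+18\sum_{j\ge0}\Lambda_jU_j.$$

Lemma 4.1 gives $P\Psi(g)\le\mathcal E(Q)$, and $1-400\epsilon=1/(1+\delta)$. The uniform inequality follows with $Z:=(1+\delta)Z'$.

There are at most $1+N_0$ heavy cubes in $\mathcal G_0$, so Lemmas 4.6 and 4.7 give the bound on $\mathbb EZ$.

For the tail bound, let $\Omega:=\{\max_i\|X_i\|_\infty<\rho\}$. When $r_j\ge2\rho$ we have $\Omega\subseteq\Omega_j$ and use the third bound of Lemma 4.7. For the other $j$ we use the second bound, noting that their $\Lambda_j$ sum to at most $C\rho^2$. Hence

$$\|Z1_\Omega\|_q\le C[A_n+q(B_n+\rho^2)]/n.$$

Apply Markov's inequality with $q=t$, and bound $\mathbb P(\Omega^c)$ by a union bound. □

*Proof of **Theorem 2.3**.* Lemma 4.1, applied to $P_n$, gives an NPMLE $\tilde Q$ with $P_n(f_\mu/f_{\tilde Q})\le1$ for every $\mu$. Taking $\mu=X_i$ gives

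$$f_{\tilde Q}(X_i)\ge1/n.\tag{13}$$

Projecting an outside point onto the convex hull of the data moves it strictly closer to every observation. So the exact and greedy maximizers exist and are supported on that hull, as in Lemma 4.4 of Brinda et al. For estimator 1, the shortfall is zero.

*Estimator 2.* We use a version of the greedy recursion of Li [1999] and Brinda et al. Let $Q_k$ be the $k$th greedy mixing distribution and $\Delta_k:=\Delta(Q_k)$. The exact $k$-component fit has no larger shortfall.

Fix $k>n$, and put $\alpha=1/k$ and $\theta=n/k$. At a data point, let $y=f_{Q_{k-1}}/f_{\tilde Q}$ and $u=f_\mu/f_{\tilde Q}$, with $\mu\sim\tilde Q$. Then $u$ has mean 1 and lies in $[0,n]$ by (13). Bounding a concave function by its chord on $[0,n]$ gives

$$\mathbb E_\mu\log[(1-\alpha)y+\alpha u]\ge\log[(1-\alpha)y]+\tfrac1n\log(1+\theta/y).$$

Concavity also gives

$$\log(1+\theta/y)\ge(1-\theta)\log\tfrac1{1-\theta}+\theta\log\tfrac1y\ge\theta-\theta^2-\theta\log y.$$

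Since $\log(1-\alpha)\ge-\alpha-\alpha^2$, the expectation is at least $(1-\alpha)\log y-2n\alpha^2$. Sum over the data. The greedy mean does at least as well as the random one, so

$$k\Delta_k\le(k-1)\Delta_{k-1}+2n^2/k.$$

Let $\omega$ be the diameter of the data. Then $\Delta_n\le n\omega^2/2$, and hence $\Delta_k\le n^2(\omega^2+2\log k)/k$. Comparing the selected fit with $k=\lceil n^2(1+\omega^2)\rceil$ gives

$$\Delta(\hat Q)\le\Delta_k+\log k\le1+3\log k\le C_d(L+\omega^2).$$

Finally, $\omega^2\le dr_j^2$ on $\Omega_j$, and $\mathbb P(\Omega_j^c)\le N_j$. Therefore $\mathbb E\omega^2\le dr_0^2+d\sum_jr_{j+1}^2N_j\le C_dB_n$.

*Estimator 3.* Let $J$ be the number of cubes of $\mathcal G_0$ that contain data, so $\mathbb EJ\le1+N_0$. At the center of each, take the polynomial of Lemma 4.2(b) with $\Lambda=dL$. These polynomials have at most $C_dL^dJ$ coefficients in total, and each coefficient is the integral of a bounded function against $Q$.

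By Carathéodory's theorem, some $Q'$ with at most $1+C_dL^dJ$ atoms has the same coefficients as $\tilde Q$. Then $|f_{Q'}-f_{\tilde Q}|\le2n^{-3}$ at the data, and (13) gives $\Delta(Q')\le1$. Thus $\Delta(\hat Q)+\hat k\le2+C_dL^dJ$, which has expectation at most $C_dA_n$.

The bound on $\mathbb E\,\mathcal E(\hat Q)$ follows from Theorem 2.1. □

*Proof of **Theorem 2.4**.* Here $C$ may depend on the parameters named in each part. Write $T(r):=P(\|X\|_\infty\ge r)$, and note that $B_n=L+\sum_jr_j^2N_j$. We have

$$N_j\le nT(r_j/2),\qquad N_j\le C(R/r_j)^d+nT(R)\quad\text{for }R\ge r_j/2.\tag{14}$$

The second bound comes from counting the cubes that meet $[-R,R]^d$.

(a) Taking $R=r_0n^{1/(d+2)}$ and using Chebyshev's inequality gives $N_0=O(n^{d/(d+2)})$. Also

$$\frac1n\sum_jr_j^2N_j\le\sum_jr_j^2T(r_j/2)\le C\,\mathbb E\big[\|X\|_\infty^21\{\|X\|_\infty\ge r_0/2\}\big]\to0.$$

(b) Take $R=sL^{1/\beta}\ge r_0$, so that $nT(R)\le3d$. For $r_j>2R$, the first bound in (14) gives $N_j\le3d\exp\{1-(r_j/2R)^\beta\}$. These $j$ contribute at most $CR^2$ to $B_n$.

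For $r_j\le2R$, the second bound gives $N_j\le C(R/r_j)^d$. In particular $A_n\le CR^dL^{d/2}$. If $d=1$, these $j$ contribute at most $CR^2$ to $B_n$. If $d\ge2$, each contributes at most $CR^d$, and there are at most $CL$ of them because $s\le n$. In both cases,

$$A_n+B_n\le C(R^dL^{d/2}+R^2).$$

When $\beta=2$, these $N_j$ are at most $Cs^d$, so also $B_n\le Cs^dR^2=Cs^{d+2}L$.

(c) For $r_j>n^{1/p}$, use $N_j\le Cnr_j^{-p}$. These $j$ contribute at most $Cn^{2/p}$ to $B_n$. For the other $j$, taking $R=r_j(nr_j^{-p})^{1/(p+d)}$ gives $N_j\le C(nr_j^{-p})^{d/(p+d)}$. Hence $A_n\le CL^dn^{d/(p+d)}$.

The resulting bounds on $r_j^2N_j$, for $r_j\le n^{1/p}$, form a geometric sequence with $O(L)$ terms. If it is increasing, its sum is at most $Cn^{2/p}$. Otherwise each term is at most $Cn^{d/(p+d)}$. □

*Proof of **Theorem 3.1**.* Theorems 2.3 and 2.4(b) give (3). For the probability bound, use Theorem 2.1 with $\delta=1$ and $\rho^2=\tau^2(t+\log3dn)$, together with both bounds of Theorem 2.4(b).

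For the last statement we restore the scale $\sigma$ and argue as in Lemma 4.5 of Brinda et al. Let $\xi$ be standard normal and independent of $X$. The law of $X+\sigma\xi$ belongs to $\mathcal C(\Phi)$, so convexity of relative entropy gives

$$D(P\|\mathcal C(\Phi))\le D(X\|X+\sigma\xi)\le C_P\,\sigma^\alpha\,\mathbb E\|\xi\|^\alpha.$$

For large $n$ the stated choice of $\sigma$ has $1\le s\le n$. By (3), the risk is then $O(\sigma^\alpha+\sigma^{-d'}L^d/n)$, and that choice balances the two terms. □

*Proof of **Theorem 3.2**.* Again take $\sigma=1$. Let $\phi$ be the standard normal density, and let $H^2(p,q):=\int(\sqrt p-\sqrt q)^2$, which is at most $D_B(p,q)=-2\log\int\sqrt{pq}$.

For $0<w<1$, put $\rho_w:=\frac s2(\log\frac1w)^{1/\beta}$. Suppose $Q$ puts mass $1-w$ at the origin and the rest in $[-\rho_w,\rho_w]^d$. Then $\bar\Phi_Q\in\mathcal P$. Indeed, (2) is trivial for $r\le s$, and for $r>s$ its left side is at most

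$$2de^{-r^2/8}+w1\{r\le2\rho_w\}\le3de^{-(r/s)^\beta}.$$

(a) Take $w=n^{-1/8}$, $h=2\pi\sqrt{d/L}$ and $M=\lfloor2\rho_w/h\rfloor$. Let $K\subseteq[-\rho_w,\rho_w]^d$ be a cube made of $M^d$ cells of side $h$. Let $p_0$ be the mixture density obtained by spreading the mass $w$ uniformly over $K$.

Consider the functions $u$ that are constant on cells, vanish outside $K$, and integrate to zero. For large $n$ they form a space of dimension $J=M^d-1\ge c\,s^dL^{d/\beta+d/2}$. Give this space the Hilbert norm $\|u\|_\circ^2:=\int(u*\phi)^2/p_0$.

The Fourier transform of $u$ is a trigonometric polynomial times the transform of one cell. On $[-\pi/h,\pi/h]^d$, the latter has modulus at least $(2h/\pi)^d$, and $|\hat\phi|^2\ge e^{-d\pi^2/h^2}=n^{-1/4}$. Since $p_0\le1$, the Plancherel and Parseval identities give

$$\|u\|_\circ^2\ge(2/\pi)^{2d}n^{-1/4}\int u^2\ge(2/\pi)^{2d}n^{-1/4}h^d\sup u^2.$$

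Choose an orthonormal basis $u_1,\dots,u_J$. For $\theta\in\{-1,1\}^J$, put

$$u_\theta:=\frac1{4\sqrt n}\sum_i\theta_iu_i,\qquad p_\theta:=p_0+u_\theta*\phi.$$

The ratio of $\sup u_\theta^2$ to $(w/\mathrm{vol}\,K)^2$ is at most $Cn^{-1/2}h^{-d}J(\mathrm{vol}\,K)^2$. This is at most a constant times $n^{-1/2}s^{3d}$ times a power of $L$, so it is below $1/4$ for large $n$. Hence $p_\theta\in\mathcal P$ and $p_0/2\le p_\theta\le3p_0/2$.

If $\theta$ and $\theta'$ differ in $k$ coordinates, it follows that

$$H^2(p_\theta,p_{\theta'})\ge\frac k{24n},\qquad D(p_\theta\|p_{\theta'})\le\int\frac{(p_\theta-p_{\theta'})^2}{p_{\theta'}}\le\frac k{2n}.$$

For $k=1$, Pinsker's inequality bounds the total variation between the laws of the samples by $1/2$. Assouad's lemma [Tsybakov, 2009, Thm 2.12] then says that every $\hat\theta$ has worst-case expected Hamming error at least $J/4$. Choose $p_{\hat\theta}$ nearest to $\hat p$ in $H$, so that $H(\hat p,p_\theta)\ge H(p_{\hat\theta},p_\theta)/2$. This gives $\max_\theta\mathbb EH^2(\hat p,p_\theta)\ge J/(384n)$.

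For the other two parts we use $P=(1-w)N(0,I_d)+wN(\rho e_1,I_d)$, with density $p$. We write $x_1$ for the first coordinate.

(b) Take $w=1/n$ and $\rho=\rho_w\ge8\sqrt L$. Then $P(x_1>\rho/2)\le2/n$. With probability at least $(1-2/n)^n\ge1/27$, all the data have first coordinate at most $\rho/2$, and so do all the fitted means.

On that event, the set $\{x_1\ge\rho\}$ has fitted probability at most $e^{-\rho^2/8}$ and true probability at least $1/(2n)$. The data processing inequality gives

$$D(P\|\bar\Phi_{\hat Q})\ge\frac{\rho^2/8-\log2n-1}{2n}\ge\frac{\rho^2}{32n}.$$

(c) Take $w=1/(6\sqrt n)$ and $\rho^2=8\log(4/w)=4L+O(1)$. Then $\rho\le\rho_w$, so $P\in\mathcal P$. The same $P$ satisfies (2) with $\beta=2$ and $s=16$. Since $\mathcal E\ge0$, Theorems 2.1 and 2.4 give $\sup_Q[-\mathcal E_n(Q)]\le Z$ with $\mathbb EZ\le C_dL^d/n$.

The one-component fit has likelihood at least that of $\phi$. Put $\lambda:=\phi(\cdot-\rho e_1)/\phi$. Comparing penalized likelihoods gives

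$$3(\hat k-1)L\le\sum_i\log\frac{p_{\hat\theta}(X_i)}{\phi(X_i)}\le nZ+\sum_i\log(1+w\lambda(X_i)).$$

Jensen's inequality under each component of $P$ gives

$$P\log(1+w\lambda)\le w+w\log(1+e^{\rho^2})\le w(2+\rho^2).$$

Hence $\mathbb E\hat k\le2nw$ for large $n$. By Markov's inequality, $\hat k\le1/(8w)$ with probability at least $1-16nw^2>1/2$. On that event every fitted component has weight at least $8w$, and there are two cases.

- Some fitted mean has first coordinate at least $\rho/2$. Then $\{x_1\ge\rho/2\}$ has fitted probability at least $4w$ and true probability at most $2w$.
- No fitted mean does. Then $\{x_1\ge\rho\}$ has fitted probability at most $e^{-\rho^2/8}=w/4$ and true probability at least $w/2$.

In either case $H^2(p,p_{\hat\theta})\ge w/25$. The risk is therefore at least $1/(300\sqrt n)$. □

## References

Andrew R. Barron and Thomas M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

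Peter L. Bartlett, Olivier Bousquet, and Shahar Mendelson. Local Rademacher complexities. *The Annals of Statistics*, 33(4):1497–1537, 2005.

Olivier Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6):495–500, 2002.

W. D. Brinda, Jason M. Klusowski, and Andrew R. Barron. Expected redundancy of mixtures from unconstrained families. Manuscript.

Subhashis Ghosal and Aad W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics*, 29(5):1233–1263, 2001.

Subhroshekhar Ghosh, Adityanand Guntuboyina, Satyaki Mukherjee, and Hoang-Son Tran. Gaussian mixtures and non-parametric likelihoods through the lens of statistical mechanics. arXiv:2603.23196, 2026.

Hundrieser and Manole. 2026. Cited as reported in Wang and Li [2026].

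Wenhua Jiang and Cun-Hui Zhang. General maximum likelihood empirical Bayes estimation of normal means. *The Annals of Statistics*, 37(4):1647–1684, 2009.

Kumar Joag-Dev and Frank Proschan. Negative association of random variables with applications. *The Annals of Statistics*, 11(1):286–295, 1983.

Arlene K. H. Kim and Adityanand Guntuboyina. Minimax bounds for estimating multivariate Gaussian location mixtures. *Electronic Journal of Statistics*, 16(1):1461–1484, 2022.

Jonathan Q. Li. *Estimation of Mixture Models*. Thesis, Yale University, 1999.

Jonathan Q. Li and Andrew R. Barron. Mixture density estimation. In *Advances in Neural Information Processing Systems*, volume 12, pages 279–285, 1999.

Valentin Patilea. Convex models, MLE and misspecification. *The Annals of Statistics*, 29(1):94–123, 2001.

Alexander Rakhlin, Dmitry Panchenko, and Sayan Mukherjee. Risk bounds for mixture density estimation. *ESAIM: Probability and Statistics*, 9:220–229, 2005.

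Sujayam Saha and Adityanand Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *The Annals of Statistics*, 48(2):738–762, 2020.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Xingzhou Wang and Zheng Li. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728, 2026.

Cun-Hui Zhang. Generalized maximum likelihood estimation of normal mixture densities. *Statistica Sinica*, 19(3):1297–1318, 2009.
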